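\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\e{\varepsilon}
\def\s{\sigma}
\def\d{\delta}
\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{Detection boundary for an epidemic change in the innovations of an autoregression with unknown roots and growing order}}
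\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an epidemic change of height $a$ and length $\ell$ in the innovations of an autoregression of order $p$, started from zero and observed $n$ times. The coefficients are unknown and arbitrary, and $p\log^2n=o(n)$. For Gaussian innovations with variance $\s^2$ we prove that, up to logarithmic factors, detection is possible if and only if $a^2\min(\ell,n/p)/\s^2$ is large. When $p\ell\log^2n=o(n)$, the boundary is exactly $a^2\ell=2\s^2\log(n/\ell)$, as if the innovations were observed. Beyond the length $n/p$ the boundary saturates, even if all characteristic roots $\rho$ are known to satisfy $n(1-|\rho|)\to\infty$. The test uses new residuals, which agree with a filtered version of the innovations whatever the roots. It also applies to innovations with a bounded density and four moments.
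\end{abstract}

\section{Introduction}

A sequence of independent observations undergoes an epidemic change when its mean moves from zero to a level $a$, stays there for $\ell$ instants and then returns. Tests for such a change go back to Levin and Kline \cite{LK}. For $n$ Gaussian observations with variance $\s^2$ and $\ell=o(n)$, detectable and undetectable epidemics are separated by the curve
\begin{equation}\label{oracle}
a^2\ell=2\s^2\log(n/\ell),
\end{equation}
see \cite{DS,ADH,CW}. Under moment conditions, short epidemics can be found with the H\"older norm statistics of Ra\v{c}kauskas and Suquet \cite{RS}.

Markevi\v{c}i\={u}t\.{e}, Ra\v{c}kauskas and Suquet \cite{MRS} placed the epidemic in the unobserved innovations of a possibly nearly nonstationary autoregression. They treated order one, with a coefficient $\phi_n$ such that $n(1-\phi_n)\to\infty$, and gave conditions under which least squares residuals can replace the innovations in a H\"older statistic. Behind their results lies a question about all tests: what is lost by not knowing dynamics that may be nearly nonstationary?

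To our knowledge, later work leaves this question open. Enikeeva, Munk, Pohlmann and Werner \cite{EMPW} found the analogue of \eqref{oracle} for a bump added to a stationary Gaussian process with known covariance, and asked whether an unknown covariance would change it. K\"ohne and Mies \cite{KM} calibrate rate optimal multiscale tests under weak dependence. Fryzlewicz \cite{Fr} controls false alarms in the presence of unknown autoregression. Fang and Siegmund \cite{FS} observe that estimated autocorrelations can cost much power. Liu, Gao and Samworth \cite{LGS} obtain a lower bound, for a class of covariances close to the identity, by letting dependence imitate a change in the mean.

We answer the question for autoregressions of almost any order. Let
\begin{equation}\label{model}
y_k=\phi_1y_{k-1}+\dots+\phi_py_{k-p}+\e_k+s_k,\quad 1\le k\le n,\qquad y_k=0,\quad k\le0 .
\end{equation}
The order, the coefficients and the signal $s$ may depend on $n$. We assume throughout that
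\[
p\ge1,\qquad p\log^2n=o(n).
\]
For a fixed $\lambda\in(0,1/10]$ we test $H_0:\ s=0$ against
\[
H_A:\quad s=a\ind_{\I^*},\qquad \I^*=(k^*,k^*+\ell],\qquad \lambda n\le k^*\le(1-\lambda)n-\ell .
\]
The unknown coefficients are collected in $A(z)=1-\phi_1z-\dots-\phi_pz^p$.

\begin{definition}
$\cA_p$ is the set of all real polynomials of degree at most $p$ with constant term $1$. Its subset $\cS_{n,p}$ consists of those with no zero in the disc $\DD_n=\{z:|z|^{2n}\le\log n\}$.
\end{definition}

The class $\cA_p$ allows stable, unit and explosive roots of any multiplicity. In $\cS_{n,p}$ the characteristic roots $\rho$, that is the reciprocals of the zeros, satisfy $n(1-|\rho|)\to\infty$ uniformly. This is the standing assumption of \cite{MRS}.

\begin{definition}
The innovations are i.i.d.\ and centered, with a fixed law and unknown variance $\s^2>0$. In case $(G)$ they are Gaussian, and we put $b_n=0$. In case $(M_r)$, where $r\ge4$, they have a bounded density and a finite $r$th moment, and we put $b_n=n^{1/r}$.
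\end{definition}

Our main result, Theorem \ref{main}, concerns case $(G)$ and holds for both $\cA_p$ and $\cS_{n,p}$. If $p\ell\log^2n=o(n)$, the boundary \eqref{oracle} survives with its constant. In general the boundary is
\begin{equation}\label{sat}
a^2\min(\ell,n/p)=\s^2,\quad\text{up to powers of }\log n .
\end{equation}
In the worst case, therefore, an epidemic lasting a tenth of the sample is essentially no easier to detect than one of length $n/p$. We do not determine the exact powers of $\log n$ in \eqref{sat}, and we do not study the computational cost of the test.

We use the following notation. Sequences are extended by zero outside their range of definition, and $\|x\|_{[N]}^2=\sum_{k=1}^Nx_k^2$. The space of real polynomials of degree less than $m$ is $\cP_m$. A real Laurent polynomial $f=\sum f_jz^j$ acts on sequences by $(fx)_k=\sum_jf_jx_{k-j}$, and its degree is the largest $|j|$ with $f_j\ne0$. We put $f^*(z)=f(1/z)$ and $|f|^2=ff^*$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell^2$ and $\ell^1$ norms of coefficients, $\|f\|_\infty$ is the maximum modulus on the unit circle, and $\int f$ is the mean over that circle. Thus $\|fx\|$ is bounded both by $\|f\|_\infty\|x\|$ and by $\|f\|\,\|x\|_1$. We always take $n$ large, and $C$ denotes constants independent of $n$, $p$ and $A$.

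Section 2 constructs the test and studies it under $H_0$. Section 3 gives conditions for consistency, and Section 4 proves their optimality. The lemmas are proved in two appendices.

\section{Behavior of the test statistic under the null hypothesis}

Let $c\in(0,\lambda/400]$ be the constant, depending only on $\lambda$, that is chosen in Lemma \ref{white}. Put
\[
m=\lfloor cn/\log n\rfloor,\quad K=\lfloor\lambda n/(2m)\rfloor,\quad N=Km,\quad J=1+\lceil40\log n\rceil,
\]
\[
\d_n=1200\,p\log n/m .
\]
Then $\d_n\asymp p\log^2n/n\to0$, and the first $N$ observations are free of the epidemic. We call a sequence $x$ \emph{$(\tau^2,\theta)$-white} if
\[
\big|\,\|fx\|_{[N]}^2-N\tau^2\|f\|^2\big|\le\theta N\tau^2\|f\|^2\quad\text{for all }f\in\cP_{4m}.
\]
Define
\[
\wh\s^2=\frac1N\min_{B\in\cA_p}\|By\|_{[N]}^2,\qquad
\cC=\{B\in\cA_p: By\text{ is }(\wh\s^2,1/100)\text{-white}\}.
\]
The set $\cC$ is almost surely compact, because $y_1\ne0$. Let $\wh A$ minimize $\|By\|_{[N]}$ over $\cC$, and let $\wt A$ minimize $\|By\|_{[n]}$ over $\cC$. Ties are broken lexicographically. If $\cC$ is empty, we accept $H_0$.

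Choose a basis $e_1,\dots,e_m$ of $\cP_m$ for which $\wh Ae_1,\dots,\wh Ae_m$ are orthonormal, and set
\[
\kappa=\frac1{m+p}\sum_{i=1}^m|e_i|^2,\qquad q_B=|B|^2\kappa,\qquad q=q_{\wh A}.
\]
With the binomial tail $\Psi(x)=\sum_{j\ge J/2}\binom Jjx^j(1-x)^{J-j}$, our residuals are
\begin{equation}\label{res}
\wh\e=\wh A\,\Psi(q)\,\big(1-(1-q_{\wt A})^J\big)\,y .
\end{equation}
This filter has degree at most $p+2J(m+p)\le\lambda n/4$. Hence $\wh\e_k$ is observable for $k$ in $\W=(3\lambda n/4,\,n-\lambda n/4]$.

The factor $\Psi(q)$ removes the frequencies at which the process is too persistent. The last factor is almost $1$ at all other frequencies, but it makes the filter divisible by $\wt A$. This keeps \eqref{res} under control even when $y$ is exponentially large.

Several ingredients are borrowed. The function $1-q$ is the Christoffel filter that Ostrovskii \cite{Os} uses for denoising, in a line of work started by Juditsky and Nemirovski. Retaining the models whose residuals look like noise is the principle behind \cite{Fr}. The removal of estimation bias to a high order is in the spirit of \cite{RLTV}.

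The next lemma, proved in Appendix A, reduces the problem to one about independent variables.

\begin{lemma}\label{key}
Assume $(G)$ or $(M_r)$. There are an event $\Omega_n$ and a Laurent polynomial $F$ of degree at most $\lambda n/4$, both determined by $A$ and $\e_1,\dots,\e_N$, such that $\inf_{A\in\cA_p}\P(\Omega_n)\to1$ and the following holds. On $\Omega_n$, for every signal $s$ vanishing on $[1,N]$,
\begin{align}
\big\|\big(\wh\e-F(\e+s)\big)\ind_{\W}\big\|&\le n^{-4}\|\e+s\|_{[n]},\label{k1}\\
\|F-1\|^2&\le\d_n,\label{k2}\\
|\wh\s/\s-1|&\le\d_n+n^{-1/3}.\label{k3}
\end{align}
\end{lemma}

Put $h=\lfloor1/(64\d_n)\rfloor\asymp n/(p\log^2n)$. We scan the residuals with a family $\cV$ of pairs $(v,t)$, where $v$ is a unit vector and $t$ is a penalty. There are two kinds of pairs.
\begin{itemize}
\item \emph{Boxes}, on a sparse grid as in \cite{ADH,CW}. Let $j$ be an integer with $\lfloor\log(n/h)\rfloor\le j\le\log n$. For every interval $H=(k,k']\subset\W$ of length at most $n\mathrm e^{-j}$, with $k,k'$ multiples of $\lceil n\mathrm e^{-j}/j\rceil$, take $v=|H|^{-1/2}\ind_H$ and $t=j+4\log j$.
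\item \emph{Steps}. For $\lambda n\le k\le(1-\lambda)n$, take $v=(2h)^{-1/2}(\ind_{(k,k+h]}-\ind_{(k-h,k]})$ and $t=2\log n$.
\end{itemize}
There are at most $j^2\mathrm e^j$ boxes of index $j$, and $n/h\to\infty$. Therefore
\begin{equation}\label{kraft}
\sum_{(v,t)\in\cV}\mathrm e^{-t}\to0 .
\end{equation}
Writing $l=l(v)$ for the size of the support of $v$, define
\[
\Gamma(v,t)=\big(1+\sqrt{l\d_n}\big)\Big(\sqrt{2t}+\frac{b_nt}{\sqrt l}\Big),\qquad
\wh T_n=\max_{(v,t)\in\cV}\frac{|\langle v,\wh\e\rangle|}{\wh\s\,\Gamma(v,t)} .
\]
The test rejects $H_0$ when $\wh T_n>c_n:=1+2\d_n+n^{-1/4}$. It does not use $A$, $\s$, $a$, $\ell$ or $k^*$.

\begin{theorem}\label{null}
Assume $(G)$ or $(M_r)$. Under $H_0$,
\[
\sup_{A\in\cA_p}\P(\wh T_n>c_n)\to0 .
\]
\end{theorem}

\begin{proof}
Take $\s=1$ and condition on values of $\e_1,\dots,\e_N$ in $\Omega_n$. For $(v,t)\in\cV$ put $w=F^*v$ and $\rho=1+\sqrt{l\d_n}$. The vector $w$ is supported in $(N,n]$, and $\langle v,F\e\rangle=\langle w,\e\rangle$. By \eqref{k2},
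\begin{equation}\label{w}
\|w\|\le1+\|F-1\|\,\|v\|_1\le\rho,\qquad
\max_k|w_k|\le l^{-1/2}+\|F-1\|\le\rho/\sqrt l .
\end{equation}
In case $(G)$ this gives $\P(|\langle w,\e\rangle|>\Gamma(v,t))\le2\mathrm e^{-t}$.

In case $(M_r)$ we have $\max_{k\le n}|\e_k|\le b_n$ with probability tending to one, so we may truncate the innovations at $b_n$. The truncated variables have mean $o(b_n/n)$, which contributes $o(\rho b_n/\sqrt n)$ to $\langle w,\e\rangle$. By \eqref{w} and Bernstein's inequality \eqref{bern}, the centered sum exceeds $\rho(\sqrt{2t}+\frac23b_nt/\sqrt l)$ in modulus with probability at most $2\mathrm e^{-t}$.

In both cases \eqref{kraft} shows that, with probability tending to one, $|\langle v,F\e\rangle|\le\Gamma(v,t)$ for all pairs. Then \eqref{k1} and \eqref{k3} give $\wh T_n\le(1+n^{-3})/\wh\s\le c_n$, provided that $\|\e\|_{[n]}\le n$. The last event also has probability tending to one.
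\end{proof}

\section{Consistency of the test statistic}

The filter $F$ may remove a band of frequencies of measure about $\d_n$. A short epidemic is hardly affected by this, while a long one is still visible at its edges. The following lemma, proved in Appendix B, makes both statements precise.

\begin{lemma}\label{signal}
Let $s$ be as in $H_A$ and let $F$ satisfy \eqref{k2}. There is a pair $(v,t)\in\cV$, depending only on $\I^*$, with the following properties.
\begin{enumerate}[a)]
\item If $\ell\le h$, then $l\le\ell$, $l\sim\ell$, $t\sim\log(n/\ell)$ and
$|\langle v,Fs\rangle|\ge|a|\sqrt l\,(1-\sqrt{\ell\d_n})$.
\item If $\ell>h$, then $l=2h$, $t=2\log n$ and
$|\langle v,Fs\rangle|\ge\frac34|a|\sqrt{h/2}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{cons}
Assume $(G)$ or $(M_r)$, and one of the following conditions:
\begin{enumerate}[a)]
\item $p\ell\log^2n=o(n)$ and, for some fixed $\eta>0$,
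\[
|a|\sqrt\ell\ge(1+\eta)\,\s\Big(\sqrt{2\log(n/\ell)}+\frac{b_n\log(n/\ell)}{\sqrt\ell}\Big);
\]
\item with $\ell'=\min(\ell,h)$,
\[
|a|\sqrt{\ell'}\ge5\s\Big(\sqrt{\log n}+\frac{b_n\log n}{\sqrt{\ell'}}\Big).
\]
\end{enumerate}
Then under $H_A$ we have $\P(\wh T_n>c_n)\to1$, uniformly in $A\in\cA_p$, in $k^*$ and in such $a$.
\end{theorem}

\begin{proof}
Take $\s=1$ and the pair from Lemma \ref{signal}. By \eqref{w}, $\langle v,F\e\rangle=O_P(1)$. The right side of \eqref{k1} is $o_P(1)+o(|a|)$. Hence
\[
|\langle v,\wh\e\rangle|\ge(1-o(1))\,|\langle v,Fs\rangle|-O_P(1).
\]
Since $\Gamma(v,t)\to\infty$, $c_n\to1$ and $\wh\s\to1$ in probability, it suffices to check that $\liminf|\langle v,Fs\rangle|/\Gamma(v,t)>1$.

Under a) we have $\ell\d_n\to0$, so this lower limit is at least $1+\eta$. Under b), in both cases of Lemma \ref{signal},
\[
|\langle v,Fs\rangle|\ge0.53\,|a|\sqrt{\ell'},\qquad
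\Gamma(v,t)\le2.4\big(\sqrt{\log n}+b_n\log n/\sqrt{\ell'}\big).
\]
As $5\cdot0.53>2.4$, the claim follows.
\end{proof}

For comparison, let $p=1$, let $a$ be constant and assume $(M_r)$. The consistency results of \cite{MRS} under $r$ moments need $\ell\gg n^{2/(r+2)}$, and they control the estimator through the condition $a^2\ell=o(n(1-\phi_n))$. Theorem \ref{cons} needs only $\ell\gg n^{1/r}\log n$, with no restriction on $\phi_n$ and no upper bound on the signal. On the other hand, \cite{MRS} covers heavier tails, and requires neither a density nor a margin at the end of the sample.

\section{Optimality of the consistency conditions}

In this section the innovations are Gaussian and $L=\log n$. We identify $(x_1,\dots,x_n)$ with $\sum x_kz^{k-1}$, so that \eqref{model} reads $Ay\equiv\e+s \pmod{z^n}$. Let $\P_{A,s}$ be the law of $y$, and let $\P_{\pi,s}$ be its average over $A$ with respect to a probability measure $\pi$.

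We shall hide the epidemic behind a random echo of the first half of the innovations. Three facts make this possible. An echo delayed by $n/2$ has square zero modulo $z^n$, so $M$ identical weak stable factors add up to one strong echo. A factor acting at time scale $u$ uses only about $n/u$ roots, so $M$ can be of order $pu/n$. Finally, an echo of strength $M$ hides all but a fraction of about $1/M$ of the energy of a late signal.

The last two facts are the content of the following lemmas, proved in Appendix B. For an integer $u\ge1$ let
\[
\chi_u(z)=\Big(\frac{1+z+\dots+z^{u-1}}u\Big)^J .
\]

\begin{lemma}\label{rational}
Let $Ju\le n$. There is a real polynomial $A_u$ of degree at most $7n/u$, with $A_u(0)=1$ and no zero in $\DD_n$, that has the following property. For each $f\in\cP_n$ with $f(0)=0$ and $\|f\|_1\le n^2$ there is a real polynomial $D$, depending linearly on $f$, with $D(0)=0$, $\deg D\le\deg A_u$ and
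\[
\sup_{\DD_n}|D/A_u|\le2L\|f\|_\infty+n^{-10},
\]
\[
D/A_u\equiv\chi_uf+\eta\pmod{z^n},\qquad\|\eta\|_1\le n^{-10}.
\]
\end{lemma}

\begin{lemma}\label{invert}
Let $\nu=2\lfloor n/4\rfloor$, and let $E\in\cP_\nu$ have independent standard normal coefficients. Then
\begin{equation}\label{SZ}
\P\big(\|E\|_\infty>C\sqrt{nL}\big)\le1/n .
\end{equation}
Let $2\le M\le n$, and let $S\in\cP_\nu$ be nonrandom and divisible by $z^{\nu/2}$. With probability at least $1-CL^{-2}$ there are $U,W\in\cP_\nu$ such that
\[
S\equiv EU+W\pmod{z^\nu},\qquad
\|U\|^2\le\frac{L^6M}n\|S\|^2,\qquad\|W\|^2\le\frac{CL^7}M\|S\|^2 .
\]
\end{lemma}

\begin{theorem}\label{mask}
Assume $(G)$. There is a probability measure $\pi$ on $\cS_{n,p}$ such that, for all $s=a\ind_{(k^*,k^*+\ell]}$ with $3n/4\le k^*\le n-\ell$,
\begin{equation}\label{tv}
d_{\mathrm{TV}}(\P_{\pi,s},\P_{\pi,0})\le C\,\frac{|a|}\s\sqrt{\frac np}\,L^{13/2}+o(1).
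\end{equation}
The term $o(1)$ depends only on $n$.
\end{theorem}

\begin{proof}
We may take $\s=1$ and $|a|\le1$. Recall that shifting a standard Gaussian vector by $x$ moves its law by at most $\|x\|/2$ in total variation.

Let $\cU$ be the set of powers of two in $[28nL/p,\,n/J]$. It has at most $2L$ elements. If it is empty, then $p\le CL^2$, and \eqref{tv} holds with $A=1$ because $\|s\|\le|a|\sqrt n$. Otherwise put, for $u\in\cU$,
\[
M_u=\Big\lfloor\frac{pu}{14nL}\Big\rfloor\in[2,n],\qquad
\tau_u=\frac{M_u}{L^2\sqrt n},\qquad f_u=\tau_uz^{n-\nu}\xi_u .
\]
Here the $\xi_u\in\cP_\nu$ have standard normal coefficients, independent of each other and of $\e$.

\medskip\noindent\textsl{The prior.}
By \eqref{SZ}, outside an event of probability $2L/n$ we have $\|f_u\|_\infty\le CM_uL^{-3/2}$ for all $u$, and hence $\|f_u\|_1\le\sqrt nM_u$. Let $D_u$ correspond to $f_u$ in Lemma \ref{rational}. Then $|D_u/A_u|<M_u$ on $\DD_n$. Moreover $\sum_u7nM_u/u\le p$. Consequently
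\[
A=\prod_{u\in\cU}(A_u+D_u/M_u)^{M_u}\in\cS_{n,p}.
\]
On the exceptional event put $A=A_\circ$, where $A_\circ=\prod_uA_u^{M_u}$ is nonrandom. Let $\pi$ be the law of $A$.

\medskip\noindent\textsl{Reduction to a linear model.}
We compute modulo $z^n$. Put $g_u=\chi_uf_u$ and $g=\sum_ug_u$. Each $g_u$ is divisible by $z^{n-\nu}$, and $2(n-\nu)\ge n$, so all products $g_ug_{u'}$ vanish. Thus $\prod_u(1+g_u/M_u)^{M_u}\equiv1+g$. Also, with $\eta_u$ from Lemma \ref{rational},
\[
1+\frac{D_u}{M_uA_u}\equiv\Big(1+\frac{g_u}{M_u}\Big)\Big(1+\Big(1-\frac{g_u}{M_u}\Big)\frac{\eta_u}{M_u}\Big).
\]
Outside the exceptional event we therefore have $A\equiv A_\circ(1+g)(1+\eta)$, where $\eta(0)=0$ and
\[
\|\eta\|_1\le\exp\big(2L(1+\sqrt n)n^{-10}\big)-1\le n^{-9}.
\]
Let $y'$ be the process obtained by using $A_\circ(1+g)$ in place of $A$. Given the $\xi_u$, the vectors $Ay\equiv\e+s$ and $Ay'\equiv(1+\eta)(\e+s)$ are Gaussian. Multiplication by $1+\eta$ is triangular with unit diagonal, so their Kullback--Leibler divergence is at most $\frac12\|\eta\|_1^2(n+\|s\|^2)=o(1)$. It thus suffices to prove \eqref{tv} for the observation
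\[
A_\circ y'\equiv(1-g)(\e+s)\equiv\e+s-g\e .
\]

Write $s=z^{n-\nu}S$. Since $k^*\ge3n/4$, the polynomial $S$ is divisible by $z^{\nu/2}$. Under both hypotheses the first $n-\nu$ coefficients of $A_\circ y'$ are $\e_1,\dots,\e_{n-\nu}$. Condition on them, and put $E=\sum_{k\le\nu}\e_kz^{k-1}$. The remaining coefficients are those of
\[
\xi_0+S-\sum_u\tau_u\chi_uE\xi_u\pmod{z^\nu},
\]
where $\xi_0$ is formed by the last $\nu$ innovations. Suppose that
\begin{equation}\label{repr}
S\equiv W_0+\sum_u\chi_uEU_u\pmod{z^\nu}.
\end{equation}
Then the signal has the same effect as shifting $\xi_0$ by $W_0$ and each $\xi_u$ by $-U_u/\tau_u$. The conditional total variation distance is therefore at most
\begin{equation}\label{cost}
\frac12\Big(\|W_0\|^2+\sum_u\|U_u\|^2/\tau_u^2\Big)^{1/2}.
\end{equation}

\medskip\noindent\textsl{Decomposition of the signal.}
We now compute modulo $z^\nu$. Let $u_0$ and $u_1$ be the least and the largest elements of $\cU$, and let $\varphi_u$ be the product of the $\chi_{u'}$ with $u'\in\cU$, $u'<u$. Put $S_u=\varphi_u(1-\chi_{2u})S$ for $u<u_1$, and $S_{u_1}=\varphi_{u_1}S$. All $S_u$ are divisible by $z^{\nu/2}$, and by telescoping
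\[
S\equiv(1-\chi_{u_0})S+\sum_u\chi_uS_u .
\]
The coefficients of $\chi_u$ form a probability distribution on $[0,Ju)$. So those of $(1-\chi_u)S$ are bounded by $|a|$, and at most $2Ju$ of them are nonzero. This gives $\|S_u\|^2\le4a^2Ju$ for $u<u_1$. The same bound holds for $u_1$, because $n\le2Ju_1$. Since $u_0\le56nL/p$, we obtain
\[
\|(1-\chi_{u_0})S\|^2\le Ca^2L^2n/p,\qquad\|S_u\|^2/M_u\le Ca^2L^2n/p .
\]
Apply Lemma \ref{invert} to each $S_u$ with $M=M_u$. With probability $1-O(1/L)$ it provides all the pairs $U_u,W_u$. Then \eqref{repr} holds with $W_0=(1-\chi_{u_0})S+\sum_u\chi_uW_u$, and
\[
\|W_0\|^2\le Ca^2L^{11}\frac np,\qquad
\sum_u\frac{\|U_u\|^2}{\tau_u^2}\le L^{10}\sum_u\frac{\|S_u\|^2}{M_u}\le Ca^2L^{13}\frac np .
\]
Inserting these bounds in \eqref{cost} and averaging over the conditioning proves \eqref{tv}.
\end{proof}

We can now state the detection boundary. For a class $\mathcal B_n\subset\cA_p$ and $a>0$, define the minimax risk
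\[
R_n(a,\ell)=\inf_\psi\Big\{\sup_{A\in\mathcal B_n}\P_{A,0}(\psi=1)
+\sup_{A\in\mathcal B_n,\ k^*,\ |a'|\ge a}\P_{A,a'\ind_{\I^*}}(\psi=0)\Big\}.
\]
Here $k^*$ ranges as in $H_A$. The infimum is over all tests, which may depend on $\s$, $a$ and $\ell$.

\begin{theorem}\label{main}
Assume $(G)$, $1\le\ell\le n/10$ and $\cS_{n,p}\subset\mathcal B_n\subset\cA_p$.
\begin{enumerate}[a)]
\item Let $p\ell\log^2n=o(n)$, and put $\vartheta_n=a^2\ell/(2\s^2\log(n/\ell))$. Then $R_n\to0$ if $\liminf\vartheta_n>1$, and $R_n\to1$ if $\limsup\vartheta_n<1$.
\item Without this condition on $p\ell$, and with a constant $C_\lambda$ depending only on $\lambda$,
\begin{align*}
R_n\to0&\quad\text{if}\quad a^2\min(\ell,n/p)\ge C_\lambda\s^2\log^3n,\\
R_n\to1&\quad\text{if}\quad a^2\min(\ell,n/p)\le\s^2\log^{-14}n .
\end{align*}
\end{enumerate}
Both upper bounds are attained by the test of Section 2.
\end{theorem}

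\begin{proof}
The upper bounds follow from Theorems \ref{null} and \ref{cons}, since $h\asymp n/(p\log^2n)$.

For the lower bound in a) we use \cite[Lemma 6.2]{DS}. It implies that, for independent standard normal $Z_i$ and $\mu=\sqrt{2\log M}-(\log M)^{1/4}$,
\[
\E\Big|\frac1M\sum_{i=1}^M\exp(\mu Z_i-\mu^2/2)-1\Big|\to0\quad\text{as }M\to\infty .
\]
Take $A=1$, and place the epidemic uniformly on one of $M\asymp n/\ell$ disjoint admissible intervals. Give it the height $a'=\s\mu/\sqrt\ell$, which eventually exceeds $a$. The average above is then the likelihood ratio, so $R_n\to1$.

For the lower bound in b), suppose first that $\ell\le n/p$. Then $\|s\|/\s\to0$ and we take $A=1$. Otherwise apply Theorem \ref{mask} with $k^*=\lceil3n/4\rceil$.
\end{proof}

For example, let $p\asymp n^\gamma$, $\ell\asymp n^\beta$ and $a=\s n^{-\alpha}$, with $0\le\gamma<1$ and $0<\beta\le1$. Detection is possible if $2\alpha<\min(\beta,1-\gamma)$ and impossible if $2\alpha>\min(\beta,1-\gamma)$. Ignorance of the dynamics costs nothing, not even a constant, when $\beta+\gamma<1$. It costs a power of $n$ when $\beta+\gamma>1$.

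The saturation cannot be seen under the usual assumption of a well conditioned spectrum. Suppose that $C^{-1}\le|A|\le C$ on the closed unit disc, let $\ell=o(n)$ and put $\varrho=\mathrm e^{-1/\ell}$. The sums $\sum_{j<n-k}\varrho^jy_{k+1+j}$ have standard deviation $O(\s\sqrt\ell)$. They are centered under $H_0$. Under $H_A$, the one with $k=k^*$ has mean
\[
\frac{a(1-\varrho^\ell)}{(1-\varrho)A(\varrho)}+o(|a|\ell).
\]
Their maximal modulus therefore detects the epidemic when $a^2\ell\gg\s^2\log n$, whatever $p$ may be.

\appendix

\section{Proof of Lemma \ref{key}}

Throughout this appendix $\s=1$. We use only that $\e_1$ has a bounded density and a finite fourth moment.

\subsection{Two auxiliary estimates}

We need two forms of Bernstein's inequality, see \cite[Section 2.8]{BLM}. If $X_i$ are independent and centered, $|X_i|\le b$ and $\sum\E X_i^2\le V$, then
\begin{equation}\label{bern}
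\P\Big(\Big|\sum X_i\Big|>\sqrt{2Vt}+bt/3\Big)\le2\mathrm e^{-t}.
\end{equation}
If $Z_1,\dots,Z_k\ge0$ are independent and $\P(Z_i>t)\le4\mathrm e^{-t/8}$ for all $t$, then, with an absolute constant $c_0>0$,
\begin{equation}\label{bern2}
\P\Big(\Big|\sum(Z_i-\E Z_i)\Big|>xk\Big)\le2\mathrm e^{-c_0x^2k},\qquad0<x\le1 .
\end{equation}
We also use a grid bound. If a Laurent polynomial $f$ has degree at most $n$, then $\|f\|_\infty$ is at most twice the maximum of $|f|$ over $n^2$ equally spaced points of the circle. This follows from $\|f'\|_\infty\le n\|f\|_\infty$.

\begin{lemma}\label{white}
If $c=c(\lambda)$ is small enough, then $\e$ is $(1,1/200)$-white with probability tending to one.
\end{lemma}

\begin{proof}
With probability tending to one, truncation at $n^{1/4}$ changes none of $\e_1,\dots,\e_N$. The truncated variables have variance $1+o(1)$ and mean $\mu_n=o(n^{-3/4})$. Centering them changes $\|f\e\|_{[N]}$ by at most $N|\mu_n|\,\|f\|=o(\sqrt N)\|f\|$. It is thus enough to prove $(1,\theta)$-whiteness, with $\theta=1/400$, for centered variables of unit variance bounded by $2n^{1/4}$.

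For an interval $H$ let $E_H=\sum_{k\in H\cap[1,N]}\e_kz^k$, and let $E=E_{[1,N]}$. For $d\in\{4m,8m\}$ put
\[
S_d=\frac1d\sum_{k\in\mathbb Z}|E_{(k,k+d]}|^2 .
\]
Its $j$th coefficient is that of $|E|^2$ multiplied by $(1-|j|/d)_+$. Hence, for $f\in\cP_{4m}$,
\begin{equation}\label{vp}
\|fE\|^2=\int|f|^2(2S_{8m}-S_{4m}).
\end{equation}
The coefficients of $fE$ beyond $N$ involve only the last $4m$ variables, so
\begin{equation}\label{edge}
0\le\|fE\|^2-\|f\e\|_{[N]}^2\le\|f\|^2\|E_{(N-4m,N]}\|_\infty^2 .
\end{equation}

Fix $z$ on the circle and let $Z_k=|E_{(k,k+d]}(z)|^2/d$. Applying \eqref{bern} to real and imaginary parts gives
\begin{equation}\label{ztail}
\P(Z_k>t)\le4\mathrm e^{-t/8},\qquad0\le t\le n^{1/4}.
\end{equation}
As $Z_k\le4n^{3/2}$, replacing $Z_k$ by $\min(Z_k,n^{1/4})$ changes probabilities and means by $o(n^{-11})$. Let $k$ run through one residue class modulo $d$. The corresponding $Z_k$ are independent, between $N/d$ and $2N/d$ of the intervals meet $[1,N]$, and the means add up to $N/d$. By \eqref{bern2}, their sum is within $\theta N/(12d)$ of $N/d$, except with probability $2\mathrm e^{-c_1K}+o(n^{-10})$, where $c_1>0$ is absolute. This is at most $n^{-9}$ for small $c$, because $K\sim\lambda\log n/(2c)$.

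A union bound over residue classes and grid points now gives $\|S_d-N\|_\infty\le\theta N/6$ with probability tending to one. Similarly, \eqref{ztail} with $t=80\log n$ gives
\[
\|E_{(N-4m,N]}\|_\infty^2\le640\,m\log n\le\theta N/2
\]
for small $c$. We conclude by \eqref{vp} and \eqref{edge}.
\end{proof}

\begin{lemma}\label{ls}
Let $s$ vanish on $[1,N]$. With probability tending to one, uniformly in $A\in\cA_p$, all $D\in z\cP_p$ satisfy
\[
\Big|\sum_{k=1}^N\e_k(Dy)_k\Big|\le6\sqrt{Kp\log n}\;\|Dy\|_{[N]} .
\]
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{white} and consider all $D$ with $\|Dy\|_{[N]}\le1$. None of the exceptional events below depends on $D$.

Identify $\R^m$ with power series modulo $z^m$, and let $T_f$ be the triangular matrix of multiplication by $f$. Put $G=D/A$. The space $V=T_A^{-1}\cP_p$ is nonrandom and has dimension $p$. Let the columns of $U$ and $U_\perp$ be orthonormal bases of $V$ and $V^\perp$, and let $P=U_\perp U_\perp^\top$. For a sequence $x$ write $x^{(k)}=(x_{k+1},\dots,x_{k+m})^\top$.

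\medskip\noindent\textsl{Estimate for $\|PT_G\|_\HS$.}
We have $A(Dy)=D\e$ up to time $N$. So for $k\le N-m$, the vector $T_A(Dy)^{(k)}-T_D\e^{(k)}$ vanishes beyond its first $p$ coordinates. It follows that
\begin{equation}\label{block}
P(Dy)^{(k)}=PT_G\,\e^{(k)} .
\end{equation}
Sum the squared norms over $1-m\le k\le N-m$. On the left we get at most $m$. On the right, each row of $PT_G$ acts on $\e$ as a filter in $\cP_m$, so whiteness gives at least $\frac N2\|PT_G\|_\HS^2$. Thus
\begin{equation}\label{hs}
\|PT_G\|_\HS^2\le2/K\le1 .
\end{equation}

\medskip\noindent\textsl{Estimate for $\tr(PT_G)$.}
Let $E=\sum_{k\le m}\e_kz^{k-1}$ and $Z=U^\top T_EU$. Then $Z-\e_1I$ does not involve $\e_1$, so $\det Z$ is a monic polynomial of degree $p$ in $\e_1$. Factoring it and using the bounded density, we get
\[
\E\log^-|\det Z|\le p\,\sup_{x\in\R}\E\log^-|\e_1-x|\le Cp .
\]
Hence, with probability tending to one, $|\det Z|\ge n^{-p}$ and $\|T_E\|_\op\le\|E\|_1\le n$.

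Because the initial values are zero, $T_ET_G$ is multiplication by $\sum_k(Dy)_kz^{k-1}$. Its operator norm is at most $\sqrt m$. Therefore $ZU^\top T_G=U^\top T_E(T_G-PT_G)$ has operator norm at most $2n$.

Let $x=\pm\sqrt{Kp\log n}$. Since $G(0)=0$, we have $\det(I+xT_G)=1$. So the matrix
\[
\begin{pmatrix}ZU^\top(I+xT_G)\\U_\perp^\top(I+xT_G)\end{pmatrix}
\]
has determinant $\pm\det Z$. Its first $p$ rows have norms at most $n+2n|x|\le n^2$. The squared norms of its other $m-p$ rows add up to
\[
m-p+2x\tr(PT_G)+x^2\|PT_G\|_\HS^2 .
\]
Hadamard's inequality, the bound $\log t\le t-1$ and \eqref{hs} give
\[
-p\log n\le2p\log n+x\tr(PT_G)+x^2/K .
\]
Using both signs of $x$, we obtain
\begin{equation}\label{trace}
K|\tr(PT_G)|\le4\sqrt{Kp\log n}.
\end{equation}

\medskip\noindent\textsl{Conclusion.}
Let $k$ run through $0,m,\dots,(K-1)m$, and put $Y=\sum_k(\e^{(k)}\e^{(k)\top}-I)$. By \eqref{block},
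\[
\sum_{j=1}^N\e_j(Dy)_j=\sum_k\langle U^\top\e^{(k)},U^\top(Dy)^{(k)}\rangle+K\tr(PT_G)+\langle Y,PT_G\rangle_\HS .
\]
The square of the first term is at most $\sum_k\|U^\top\e^{(k)}\|^2$, whose mean is $Kp$. The matrices $PT_G$ lie in a nonrandom linear space of dimension at most $p$. For any matrix $H$ with $\|H\|_\HS=1$ we have $\E\langle Y,H\rangle_\HS^2\le(2+\E\e_1^4)K$. So the projection of $Y$ on that space has mean squared norm at most $CKp$. By Markov's inequality and \eqref{hs}, with probability $1-O(1/\log n)$ the first and third terms are bounded by $\sqrt{Kp\log n}$ for all $D$. Together with \eqref{trace}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{key}, the fitted polynomials}

Let $\Omega_n$ be the intersection of the events of Lemmas \ref{white} and \ref{ls} with the event $|\,\|\e\|_{[N]}^2/N-1|\le n^{-1/3}$. Its probability tends to one uniformly in $A$. The rest of the argument is deterministic on $\Omega_n$.

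For $B\in\cA_p$ we have $By=\e+(B-A)y$ up to time $N$. So Lemma \ref{ls} gives
\[
0\le\|\e\|_{[N]}^2-N\wh\s^2\le36Kp\log n .
\]
This proves \eqref{k3}. Since $\wh\s\to1$, Lemma \ref{white} shows that $A\in\cC$. Put $D=\wh A-A$. The minimizing properties of $\wh A$ and $\wt A$, together with Lemma \ref{ls}, yield
\begin{equation}\label{fit}
\|Dy\|_{[N]}^2\le144Kp\log n,\qquad\|\wt Ay\|_{[n]}\le\|\e+s\|_{[n]} .
\end{equation}

The polynomials $\wh Ae_i$ are orthonormal in $\cP_{m+p}$. By Bessel's inequality,
\begin{equation}\label{q}
0\le q\le1\ \text{ on the circle},\qquad\int(1-q)=\frac p{m+p}.
\end{equation}
Filters commute, so $(De_i)(\wh Ay)=(\wh Ae_i)(Dy)$. The whiteness of $\wh Ay$ and Bessel's inequality give
\[
\frac{N\wh\s^2}2\sum_i\|De_i\|^2\le\sum_i\|(\wh Ae_i)(Dy)\|_{[N]}^2\le(m+p)\|Dy\|_{[N]}^2 .
\]
By \eqref{fit},
\begin{equation}\label{phase}
\int|D|^2\kappa\le\frac{288\,p\log n}{\wh\s^2m}.
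\end{equation}

Next we show that
\begin{equation}\label{unif}
\|q_B-q\|_\infty\le0.1\qquad\text{for all }B\in\cC .
\end{equation}
Let $d=m+p$ and $f\in\cP_{2d}$. The polynomials $Be_if$ and $\wh Ae_if$ belong to $\cP_{4m}$, and $(Be_if)(\wh Ay)=(\wh Ae_if)(By)$. Both $\wh Ay$ and $By$ are white, so
\[
\big|\,\|Be_if\|^2-\|\wh Ae_if\|^2\big|\le0.03\,\|\wh Ae_if\|^2 .
\]
Summing over $i$ and using \eqref{q}, we get $|\int(q_B-q)|f|^2|\le0.03\|f\|^2$. This quadratic form is real and symmetric, so the bound extends to complex $f$. Hence the Fej\'er means $\Phi_d$ and $\Phi_{2d}$ of $q_B-q$ are bounded by $0.03$. As $q_B-q$ has degree less than $d$, it equals $2\Phi_{2d}-\Phi_d$. This proves \eqref{unif}.

\subsection{Proof of Lemma \ref{key}, estimate (\ref{k1})}

Define
\[
F=\wh AA^*\kappa\,\Psi(q)\sum_{j=0}^{J-1}(1-q_A)^j .
\]
It has degree at most $2J(m+p)\le\lambda n/4$ and depends only on $A$ and $\e_1,\dots,\e_N$. Moreover
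\begin{equation}\label{FA}
FA=\wh A\,\Psi(q)\big(1-(1-q_A)^J\big).
\end{equation}
Subtract \eqref{FA} from the filter in \eqref{res}. The difference is $R\wh A(q_{\wt A}-q_A)$, where
\[
R=\Psi(q)\sum_{j=0}^{J-1}(1-q_A)^j(1-q_{\wt A})^{J-1-j}.
\]
Since $Ay=\e+s$, we have on $\W$
\begin{equation}\label{diff}
\wh\e-F(\e+s)=R\Big[(\wh A\wt A^*\kappa)(\wt Ay)-(\wh AA^*\kappa)(\e+s)\Big].
\end{equation}

Hoeffding's bound for the binomial tail gives
\begin{equation}\label{psi}
\Psi\le\mathrm e^{-J/8}\le n^{-5}\ \text{ on }[0,\tfrac14],\qquad1-\Psi\le n^{-5}\ \text{ on }[\tfrac34,1].
\end{equation}
Let $B\in\cC$. By \eqref{q} and \eqref{unif}, on the circle $|1-q_B|\le1$ and $|\wh AB^*\kappa|=\sqrt{qq_B}\le1.1$. Where $q\ge1/4$ we even have $|1-q_B|\le0.85<\mathrm e^{-1/8}$. So at every point each term of $R$ is at most $n^{-5}$ in modulus, and $\|R\|_\infty\le Jn^{-5}$. By \eqref{diff} and \eqref{fit}, the left side of \eqref{k1} is at most $2.2Jn^{-5}\|\e+s\|_{[n]}$. This proves \eqref{k1}.

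\subsection{Proof of Lemma \ref{key}, estimate (\ref{k2})}

Where $q\le1/4$, the definition of $F$ gives $|F|\le1.1Jn^{-5}$. Where $q\ge1/4$, we have $|\wh A/A|^2=q/q_A\le5/3$ by \eqref{unif}. With \eqref{FA} this shows that $\|F\|_\infty\le2$. By \eqref{q}, the set $\{q<3/4\}$ has normalized measure at most $4p/m$. It therefore contributes at most $36p/m$ to $\int|F-1|^2$.

On $\{q\ge3/4\}$, \eqref{FA} and \eqref{psi} give $|F-\wh A/A|\le3n^{-5}$. There we also have $|\wh A/A-1|^2=|D|^2\kappa/q_A\le2|D|^2\kappa$. By \eqref{phase},
\[
\|F-1\|^2\le\frac{36p}m+4\int|D|^2\kappa+18n^{-10}\le(1152+o(1))\frac{p\log n}m\le\d_n .
\]
This ends the proof of Lemma \ref{key}.

\section{Proofs of the consistency and optimality lemmas}

\subsection{Proof of Lemma \ref{signal}}

a) Take $j=\lfloor\log(n/\ell)\rfloor$, which tends to infinity because $\ell\le h$. Then $\ell\le n\mathrm e^{-j}<\mathrm e\ell$. The largest box of index $j$ inside $\I^*$ has length $l\ge\ell(1-2\mathrm e/j)$ and penalty $t\sim\log(n/\ell)$. For this box $\langle v,s\rangle=a\sqrt l$, while
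\[
|\langle v,(F-1)s\rangle|\le\|F-1\|\,\|v\|_1\|s\|\le|a|\sqrt{l\ell\d_n}.
\]

b) Take the step at $k=k^*$, so that $\langle v,s\rangle=a\sqrt{h/2}$. The number $\langle v,z^js\rangle$ vanishes unless an end of the shifted epidemic falls inside the support of $v$. This happens for at most $4h$ values of $j$, and always $|\langle v,z^js\rangle|\le|a|\sqrt{h/2}$. By the Cauchy--Schwarz inequality,
\[
|\langle v,(F-1)s\rangle|\le\sqrt{4h\d_n}\,|a|\sqrt{h/2}\le\tfrac14|a|\sqrt{h/2}.
\]

\subsection{Proof of Lemma \ref{rational}}

Let $Q(z)=1-z^{2n}/L^2$. Its zeros are $\zeta_j=L^{1/n}\mathrm e^{\mathrm i\pi j/n}$, $-n<j\le n$. Let $\mathcal Z$ be the set of those with $|1-\zeta_j|\le6/u$. It is closed under conjugation. Since $|1-\zeta_j|\ge2|j|/n$, it has at most $7n/u$ elements. Put $A_u=\prod_{\zeta\in\mathcal Z}(1-z/\zeta)$.

The polynomial $g=\chi_uf$ has degree less than $2n$ and vanishes at $0$. Partial fractions give
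\[
\frac{g(z)}{Q(z)}=\frac1{2n}\sum_j\frac{g(\zeta_j)}{\zeta_j}\,\frac z{1-z/\zeta_j}.
\]
Define $D/A_u$ as the part of this sum with $\zeta_j\in\mathcal Z$. Then $D$ is real and linear in $f$, $D(0)=0$ and $\deg D\le\deg A_u$.

For a zero $\zeta\notin\mathcal Z$ we have $|\zeta|^u\le L^{1/J}\le2$. Hence
\[
|\chi_u(\zeta)|=\Big|\frac{1-\zeta^u}{u(1-\zeta)}\Big|^J\le2^{-J}\le n^{-27},\qquad|f(\zeta)|\le Ln^2 .
\]
On $\DD_n$ we have $|1-z/\zeta|\ge1-L^{-1/(2n)}\ge1/(4n)$, so $z/(1-z/\zeta)$ is bounded there by $8n$. Its first $n$ Taylor coefficients have $\ell^1$ norm at most $n$. The discarded part of the sum is therefore at most $n^{-10}$ in both senses.

Finally, $g/Q\equiv g\pmod{z^n}$. On $\DD_n$ we have $|Q|\ge1/2$, and the maximum principle for the reversed polynomial gives $|g|\le L\|g\|_\infty\le L\|f\|_\infty$. Both assertions follow.

\subsection{Proof of Lemma \ref{invert}}

Inequality \eqref{SZ} follows from the Gaussian tail bound and the grid bound of Appendix A.

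Let $\zeta$ run through the $\nu$ solutions of $\zeta^\nu=-1/M$, and let $\varrho=M^{-1/\nu}$ be their modulus. Define $U\in\cP_\nu$ by $U(\zeta)=S(\zeta)/E(\zeta)$. It is real, since these points are closed under conjugation. For every $f\in\cP_\nu$,
\[
\frac1\nu\sum_\zeta|f(\zeta)|^2=\sum_kf_k^2\varrho^{2k}.
\]
Applying this to $U$, and to $S$, which is divisible by $z^{\nu/2}$, we get
\begin{equation}\label{pars}
\|U\|^2\le\frac{M^2}\nu\sum_\zeta\frac{|S(\zeta)|^2}{|E(\zeta)|^2},\qquad
\frac1\nu\sum_\zeta|S(\zeta)|^2\le\frac{\|S\|^2}M .
\end{equation}

As $\nu$ is even, $\omega=\arg\zeta$ is at distance at least $\pi/\nu$ from $\pi\mathbb Z$. Let $d=\lfloor\nu/L\rfloor$. For $k<d$ we have $\varrho^{2k}\ge\mathrm e^{-2}$, because $M\le n$. The variance of the planar Gaussian vector $E(\zeta)$ in any direction $\alpha$ is therefore at least
\[
\mathrm e^{-2}\sum_{k<d}\cos^2(k\omega-\alpha)
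\ge\frac{\mathrm e^{-2}}2\Big(d-\Big|\frac{\sin d\omega}{\sin\omega}\Big|\Big)
\ge\frac dC\Big(\frac d\nu\Big)^2\ge\frac n{CL^3}.
\]
So $E(\zeta)$, and with it $|E(\zeta)|^2$, has a density bounded by $CL^3/n$. It follows that
\[
\P\Big(\min_\zeta|E(\zeta)|^2<\frac1n\Big)\le\frac{CL^3}n,\qquad
\E\Big[|E(\zeta)|^{-2}\ind_{\{|E(\zeta)|^2\ge1/n\}}\Big]\le\frac{CL^4}n .
\]
By \eqref{pars} and Markov's inequality, $\|U\|^2\le L^6M\|S\|^2/n$ with probability at least $1-CL^{-2}$.

The polynomial $EU-S$ vanishes at every $\zeta$, so $EU=S+(z^\nu+1/M)V$ with $V\in\cP_\nu$. The coefficients of $V$ are those of $EU$ from degree $\nu$ on, whence $\|V\|\le\|E\|_\infty\|U\|$. Put $W=-V/M$. Then $S\equiv EU+W\pmod{z^\nu}$, and \eqref{SZ} gives
\[
\|W\|^2\le\frac{CnL}{M^2}\|U\|^2\le\frac{CL^7}M\|S\|^2 .
\]

\end{document}
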